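# Beyond Minimum Cut Trees: Approximate Multiway Cuts and Multicommodity Flows for Small Seed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimum cut tree stores the minimum cut between every two nodes of a weighted undirected graph in linear space. We prove an approximate counterpart for any fixed number of nodes. For fixed $k$ and $\epsilon>0$, every such graph has a data structure of $O(n)$ words that returns, in constant time and with relative error $\epsilon$, the value of a minimum multiway cut or multicut on any $k$ nodes. The same bounds hold for the minimum congestion of any multicommodity demand among $k$ nodes. The space is optimal up to a factor depending on $k$ and $\epsilon$, which is very large. The structure for flows is built in deterministic polynomial time. The structure for multiway cuts and multicuts also needs an exact multiway cut solver during its construction, and for small $\epsilon$ it cannot be built in polynomial time unless P = NP.

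## 1 Introduction

A common way to cluster a graph is to name a few seed nodes and divide the remaining nodes among them, cutting as little weight as possible. With two seeds this is the minimum cut problem, and one tree answers it for all pairs [16]. Flake, Tarjan and Tsioutsiouliklis [13] turned this tree into a clustering method. They join an artificial sink to every node, and read off from the tree the community that each single node forms against the sink.

The tree does not go beyond two nodes. The last experiment of [13] already uses ten seeds. If several seeds compete, we obtain the multiway cut problem. If they exchange traffic, we obtain a multicommodity flow problem, whose answer is in general not determined by cuts. There are about $n^k$ ways to choose $k$ seeds, and it is natural to ask whether all these instances share a description as small as a tree.

In this paper we show that they do, if $k$ is fixed and a fixed relative error $\epsilon$ is allowed. For every weighted undirected graph we give a structure of linear size that reports the optimal value for any $k$ seeds in constant time. A single theorem covers multiway cuts, multicuts and multicommodity flows. The construction takes polynomial time for flows. For the two NP-hard problems it also solves $O(n\log n)$ multiway cut instances exactly.

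The usual proofs about cut trees uncross optimal solutions, a step that is not available for these problems. Our replacement is the notion of a *shield*. Consider a well-connected set of nodes behind a cut of bounded value. We find a bounded subset of these nodes such that any two solutions that agree on it can be spliced across the cut at almost no loss. This holds even if the cut consists of very many light edges.

The paper has six sections. Section 2 fixes notation. Section 3 reviews earlier work, states the main theorem, constructs shields, and reduces the theorem to one scale of connectivity. Section 4 handles that scale with a hierarchy of clusters. Section 5 gives the applications, and Section 6 discusses limitations.

## 2 Basic Definitions and Notation

### 2.1 Cuts and Minimum Cut Trees

Let $G(V,E)$ be a connected undirected graph with $n$ nodes and positive rational weights $w$. A word has $\Omega(\log n)$ bits. Input weights are integers that fit in $O(1)$ words, and arithmetic on weights and query values takes unit time.

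We write $\partial S$ for the set of edges leaving $S$, $c(S)$ for its weight, and $c(S,S')$ for the weight between disjoint sets. The *connectivity* $\lambda(x,y)$ is the value of a minimum cut between $x$ and $y$, with $\lambda(x,x)=\infty$.

We use these standard consequences of the minimum cut tree [16]. The relation $\lambda(x,y)\ge u$ is an equivalence. Its classes, the *$u$-classes*, are the components left after deleting the tree edges lighter than $u$. Among $k$ nodes there are at most $k-1$ distinct connectivities. With $O(n)$ words, $\lambda(x,y)$ is found in constant time by a lowest common ancestor query. Lowest common ancestors and level ancestors in a tree take linear space and constant time [5].

If $A_1,A_2$ are disjoint, there is a set $S\supseteq A_1$ that avoids $A_2$ and has

$$c(S)\le\sum_{x\in A_1,\,y\in A_2}\lambda(x,y).\tag{1}$$

Indeed, take $S=\bigcup_x\bigcap_y S_{xy}$, where $S_{xy}\ni x$ is a minimum cut between $x$ and $y$.

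The *variation* of $h:V\to\mathbb R_{\ge0}$ is

$$\|h\|=\sum_{uv\in E}w(uv)\,|h(u)-h(v)|=\int_0^\infty c(\{h>\theta\})\,d\theta.\tag{2}$$

### 2.2 Seeds and Labelings

A *label space* $(X,d)$ is of one of two kinds.

* *Finite:* $X$ is a finite metric space with rational distances and diameter 1. We put $X^\circ=X$, and let $1/\kappa$ be the smallest positive distance.
* *Normed:* $X=\mathbb R^\ell$ with the maximum norm. We put $X^\circ=[0,1]^\ell$ and $\kappa=1$.

A *labeling* is a map $s:V\to X$, and

$$\operatorname{cost}(s)=\sum_{uv\in E}w(uv)\,d(s(u),s(v)).$$

A *seeding* is a map $\pi:A\to X$ on a set $A\subseteq V$ of *seeds*. Its value $\operatorname{val}(\pi)$ is the least cost of a labeling that extends it. For finite $X$ this is the 0-extension problem [19]. For normed $X$ it is a linear program.

Adding seeds never decreases the value. If the labels of $\pi$ lie in $X^\circ$, then so do those of some optimal labeling, since we can clip each coordinate.

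**Lemma 2.1** *(a) Every labeling satisfies $\operatorname{cost}(s)\ge\lambda(x,y)\,d(s(x),s(y))$ for $x\neq y$.*

*(b) Let $\pi,\pi'$ have the same seed set $A$, with pairwise connectivities at most $\Lambda$. If $d(\pi(x),\pi'(x))\le r$ for all $x\in A$, then $\operatorname{val}(\pi')\le\operatorname{val}(\pi)+\kappa|A|^2\Lambda r$.*

**Proof.** For (a), apply (2) to $h(v)=d(s(v),s(x))$, which has $\|h\|\le\operatorname{cost}(s)$.

For (b), change the seeds one at a time. By (1), some set $S$ with $c(S)\le|A|\Lambda$ contains the seed $x$ and no other. In the normed case, add $\pi'(x)-\pi(x)$ to all labels in $S$. In the finite case, if $\pi'(x)\ne\pi(x)$, give all of $S$ the label $\pi'(x)$. The cost rises by at most $\kappa r\,c(S)$. ■

### 2.3 Linear Orders

Given a linear order of $P\subseteq V$, a *run* of a set $Y$ is a maximal interval of the order contained in $Y$. The next lemma is a standard use of tree packing, as in [18, 1].

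**Lemma 2.2** *Suppose all connectivities within $P$ are at least 1. In polynomial time we can list a probability distribution on linear orders of $P$ under which every $Y\subseteq V$ with $P\not\subseteq Y$ has at most $4c(Y)$ runs in expectation.*

**Proof.** After scaling the weights to even integers, $G$ is an Eulerian multigraph. In such a graph, all edges at a node can be split off without changing the connectivities among the other nodes [21], in polynomial time even with weights [14]. Splitting off never increases a cut. Split off all nodes outside $P$ and scale back.

The resulting graph on $P$ has minimum cut at least 1. It therefore has a fractional packing of spanning trees of total weight $1/2$ [22], computable in polynomial time [15]. A random tree of the packing has at most $2c(Y)$ edges leaving $Y\cap P$ in expectation.

List $P$ in depth-first order of this tree. The paths between consecutive nodes use each tree edge at most twice. Since $P\not\subseteq Y$, the number of runs is at most the number of consecutive pairs that $Y$ separates. ■

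## 3 Seeded Cuts and Flows

### 3.1 Background and Related Work

Hassin [17] and Chitnis, Kamma and Krauthgamer [9] studied exact analogues of the minimum cut tree, and theirs is the work closest to ours. For $k$ seeds, the number of distinct multiway cut values is $O(n^{k-1})$, and this is tight [9]. Bhanja, Parter and Petruschka [6] recently gave a linear-size exact structure for four-node queries, which ask whether some minimum cut of one pair separates another pair.

Approximation has given several partial answers. Pairwise connectivities give estimates within a factor that grows with $k$. Räcke's tree [25] handles all multicommodity demands within a polylogarithmic factor. Sparsifiers [4] preserve all cuts within $1+\epsilon$ using $O(n/\epsilon^2)$ edges, but each query must still be solved on $n$ nodes. Andoni, Gupta and Krauthgamer [3] give a constant-size $(1+\epsilon)$ sketch for the flows among one fixed set of $k$ nodes, so covering all sets takes space of order $n^k$. Even for one set of six nodes, contracting the graph to bounded size cannot give arbitrarily good accuracy for flows [8]. We know of no earlier structure for multiway cuts or multicommodity flows that combines error $\epsilon$, near-linear size and sublinear query time.

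We borrow several ideas. The small hitting set in Lemma 3.5 is a relative of detection sets and sample sets [20, 12]. Lemma 4.1 is a weighted edge version of the unbreakable decompositions of [10, 2]. Such decompositions were used for constant-time connectivity queries in [24]. Covering tree paths by two stored jumps is also a known device [7].

The following simple observations mark the limits of what can be hoped for.

**Theorem 3.1** *Consider queries with at most three seeds, where distinct labels are at distance 1.*

1. *With two labels, relative error below $1/3$ requires $\Omega(n\log n)$ bits.*
2. *With two labels, exact answers require $\Omega(n^2)$ bits.*
3. *With three labels and a small enough constant error, construction and queries cannot both take polynomial time, unless P = NP.*

**Proof.** See the appendix. ■

### 3.2 The Main Theorem

**Theorem 3.2** *Fix $k\ge2$, $0<\epsilon<1$ and a label space $X$. Every connected weighted undirected graph $G$ has a data structure of $O(n)$ words that, given a seeding $\pi$ with at most $k$ seeds, returns $\operatorname{val}(\pi)$ with relative error at most $\epsilon$. A query takes $O(1)$ time and does not access $G$.*

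*The construction is deterministic. It takes polynomial time plus $O(n\log n)$ exact evaluations of $\operatorname{val}$ in $G$, on seedings of arbitrary size. For normed $X$ it therefore takes polynomial time.*

The hidden constants depend only on $k$, $\epsilon$ and $X$, and the degree of the polynomial is absolute. We will deduce the theorem from the following version for one scale, in which the constants may also depend on $L$.

**Theorem 3.3** *Fix $k,\epsilon,X$ as above and an integer $L\geq 1$. Let $H\subseteq V$ satisfy $1\le\lambda(x,y)\le L$ for all distinct $x,y\in H$. There is a structure of $O(|H|)$ words that returns $\operatorname{val}(\pi)$ with additive error at most $\epsilon$, in $O(1)$ time, for every $\pi$ with at most $k$ seeds, all in $H$, and with labels in $X^\circ$. It is built deterministically in polynomial time plus $O(|H|\log|H|)$ evaluations of $\operatorname{val}$.*

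Both proofs rest on the lemmata of the next subsection.

### 3.3 Shields

Let $P\subseteq W\subseteq V$ and $0<\delta\le1$. For $h:V\to\mathbb R_{\ge0}$ define

$$\Gamma(h)=\min_{P\subseteq Z\subseteq W}\ \sum_{uv\in\partial Z}w(uv)\min\{h(u),h(v)\}.$$

A set $N\subseteq P$ is a *$\delta$-shield for $(P,W)$* if $\Gamma(h)\le\delta\|h\|$ for every $h\ge0$ that vanishes on $N$. The property is unchanged by scaling the weights. If $P=\emptyset$ or $W=V$, then $\Gamma=0$ and we use the empty shield. We exclude these cases in the next two proofs.

**Lemma 3.4** *In polynomial time we can find $\nu:P\to\mathbb R_{\ge0}$ of total mass $\nu(P)\le e^{2/\delta}c(W)$ such that, for all $h\ge0$,*

$$\Gamma(h)\le\frac\delta2\|h\|+\sum_{x\in P}\nu(x)h(x).\tag{3}$$

**Proof.** Put $T=e^{2/\delta}$ and $F(h)=\Gamma(h)-\frac\delta2\|h\|$. Suppose first that $h\le1$ on $P$. For $1\le\theta\le T$, the set $Z=W\cap\{h\le\theta\}$ contains $P$. Each edge leaving $Z$ has an end with $h\le\theta$, and lies in $\partial W$ or in $\partial\{h>\theta\}$. Hence

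$$\Gamma(h)/\theta\le c(W)+c(\{h>\theta\}).$$

Integrating over $[1,T]$ gives $\frac2\delta\Gamma(h)\le Tc(W)+\|h\|$. Thus $F(h)\le Tc(W)$.

Now $\Gamma(h)$ is the maximum flow from $P$ to $V-W$ when edge $uv$ may carry at most $w(uv)h(u)$ and at most $w(uv)h(v)$. So maximizing $F(h)$ subject to $h\ge0$, and $h\le1$ on $P$, is a linear program of polynomial size. Its value is at most $Tc(W)$.

Let $\nu(x)$ be optimal dual multipliers of the constraints $h(x)\le1$. By duality,

$$F(h)+\sum_{x\in P}\nu(x)(1-h(x))\le Tc(W)\qquad\text{for all }h\ge0.$$

Taking $h=0$ bounds $\nu(P)$. Since $F$ is positively homogeneous, replacing $h$ by arbitrarily large multiples gives (3). ■

**Lemma 3.5** *Suppose all connectivities within $P$ are at least 1, and $c(W)\le B$.*

*(a) In polynomial time we can find a $\delta$-shield whose size is bounded by a function of $B$ and $\delta$.*

*(b) If $B\le\frac\delta2e^{-2/\delta}$, then every single node of $P$ is a $\delta$-shield.*

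**Proof.** By (2) and (3), it suffices that

$$\nu(Y\cap P)\le\tfrac\delta2\,c(Y)\quad\text{for every $Y$ that avoids $N$},\tag{4}$$

since we can then integrate over the level sets of $h$. In case (b) we have $\nu(P)\le\delta/2$, and a set that meets $P$ but avoids $N$ has $c(Y)\ge1$. So (4) holds.

For (a), put $\gamma=\delta/64$ and $\mu=\max\{1,\nu(P)/\gamma\}$. Scan each order of Lemma 2.2 from the left, closing a *block* as soon as its mass reaches $\gamma$. This gives at most $\mu$ blocks and a remainder of mass below $\gamma$. Weight each block by the probability of its order. The total weight is at most $\mu$.

A node drawn in proportion to $\nu$ hits any given block with probability at least $1/\mu$. So some node hits at least a $1/\mu$ fraction of the weight not yet hit. After $\lceil\mu\ln(2\mu)\rceil$ greedy choices, the weight not hit is at most $1/2$. Let $N$ consist of these nodes and the at most $\mu$ nodes of mass at least $\gamma$. Call an order *good* if $N$ hits all its blocks. The good orders have probability at least $1/2$.

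Let $Y$ avoid $N$. As $N\ne\emptyset$, Lemma 2.2 applies, and $Y$ has at most $8c(Y)$ runs in some good order. A run contains no whole block, so it meets at most two pieces, each a block or the remainder. Each piece has mass below $2\gamma$ outside $N$. Hence $\nu(Y\cap P)\le32\gamma\,c(Y)$, which is (4). ■

**Lemma 3.6 (Exchange)** *Let $N$ be a $\delta$-shield for $(P,W)$, and let the labelings $s,s'$ agree on $N$. Then there are labelings $a,b$ such that*

* *$a=s$ on $P$, and $a=s'$ outside $W$;*
* *$b=s'$ on $P$, and $b=s$ outside $W$;*
* *$\operatorname{cost}(a)+\operatorname{cost}(b)\le(1+2\delta)(\operatorname{cost}(s)+\operatorname{cost}(s'))$.*

*They use only labels of $s$ and $s'$.*

**Proof.** Let $h(v)=d(s(v),s'(v))$. This function vanishes on $N$, and $\|h\|\le\operatorname{cost}(s)+\operatorname{cost}(s')$. Let $Z$ attain $\Gamma(h)$. Let $a$ equal $s$ on $Z$ and $s'$ elsewhere, and let $b$ make the opposite choice.

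An edge outside $\partial Z$ contributes the same total as before. For $uv\in\partial Z$, the triangle inequality through either end gives

$$d(s(u),s'(v))+d(s'(u),s(v))\le d(s(u),s(v))+d(s'(u),s'(v))+2\min\{h(u),h(v)\}.$$

So the total cost grows by at most $2\Gamma(h)\le2\delta\|h\|$. ■

### 3.4 Choosing the Scale

We now prove **Theorem 3.2**, assuming Theorem 3.3.

**Proof.** Put $\delta=\epsilon/(10k)$ and $R=\lceil2ke^{2/\delta}/\delta\rceil$. Let $L$ be a power of two with $L\ge2\kappa k^2R^k/\delta$. Let $\pi$ be a query with seed set $A$, where $|A|\ge2$.

*Splitting at gaps.* Sort the distinct connectivities within $A$. Suppose some value $u$ is more than $R$ times the next smaller one. Let $P$ be the set of seeds in the $u$-class of a pair with connectivity $u$, and fix $x\in P$. Then $2\le|P|<|A|$.

For $y\in A-P$, a minimum cut between $x$ and $y$ has value below $u/R$, so it does not divide $P$. Intersecting these cuts gives $W$ with $W\cap A=P$ and $c(W)\le ku/R$. Lemma 3.5(b), with the weights divided by $u$, shows that $\{x\}$ is a $\delta$-shield for $(P,W)$.

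Let $\pi_1,\pi_2$ be the restrictions of $\pi$ to $P$ and to $(A-P)\cup\{x\}$. Then

$$\frac{\operatorname{val}(\pi)}{1+2\delta}\le\operatorname{val}(\pi_1)+\operatorname{val}(\pi_2)\le(1+2\delta)\operatorname{val}(\pi).$$

For the left inequality, exchange optimal labelings of $\pi_1$ and $\pi_2$. For the right one, exchange an optimal labeling of $\pi$ with the constant labeling $\pi(x)$.

We answer the two smaller queries and add the results. This needs only the connectivities, and there are at most $k-2$ splits in all. It remains to treat a query with no such gap. Its connectivities lie in $[u,2R^ku]$ for some power of two $u$.

*Representatives.* For each power of two $u$ and each $u$-class $C$, let $H(C,u)$ contain one node from each $Lu$-class within $C$. Whenever $|H(C,u)|\ge2$, build the structure of Theorem 3.3 for this set, with the weights divided by $u$ and with error $\delta/\kappa$.

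The seeds lie in one $u$-class $C$ and in distinct $Lu$-classes. Move the label of each seed $x$ to its representative $x'$, obtaining $\pi'$. The pairwise connectivities do not change. If $s$ is optimal for $\pi$, Lemma 2.1(a) gives $d(s(x),s(x'))\le\operatorname{val}(\pi)/(Lu)$. Lemma 2.1(b) then gives $\operatorname{val}(\pi')\le(1+\delta)\operatorname{val}(\pi)$. The same holds with $\pi$ and $\pi'$ interchanged.

If all labels are equal, the answer is zero. Otherwise, in the normed case, translate and scale the labels so that they lie in $X^\circ$ and have diameter 1. In both cases $\operatorname{val}(\pi')\ge u/\kappa$, so the additive error $\delta u/\kappa$ is a relative error of at most $\delta$. The final answer is between $(1-\delta)e^{-2k\delta}$ and $e^{2k\delta}$ times the true value, as required.

*Space and access.* The number of edges of the minimum cut tree inside $C$ with weight in $[u,Lu)$ is $|H(C,u)|-1$. Each tree edge is counted for $\log_2L$ values of $u$. So the sets used have total size $O(n)$.

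The distinct $2^i$-classes, over all integers $i$, form a tree of $O(n)$ sets. With each we store the interval of exponents for which it is a class. A set takes part in a structure, as $C$ or through its representative, for at most $2\log_2L$ values of $u$, and we store the corresponding pointers.

For two seeds $x,y$ of a query without gaps, the $u$-class and the $Lu$-class of $x$ are within $\log_2L$ steps of the lowest common ancestor of $x$ and $y$, on the path from $x$ to the root. Level ancestor queries find them in constant time. ■

## 4 The Hierarchical Data Structure

This section proves Theorem 3.3. We call the nodes of $H$ *terminals* and write $H_U=H\cap U$. Fix

$$M=\kappa k^2L,\qquad \eta=\frac{\epsilon}{12kM},\qquad \delta=\frac{\epsilon}{300kM},\qquad K=\lceil M/\eta\rceil,\qquad q=48K^2.$$

Let $X_0\subseteq X^\circ$ be a finite set with a point within $\eta$ of every point of $X^\circ$, and put $Q=q|X_0|+k$. All of these are constants. Comparing a query with a constant seeding in Lemma 2.1(b) shows that its value is at most $M$.

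### 4.1 A Hierarchy of Clusters

**Lemma 4.1** *In polynomial time we can find a laminar family of at most $2|H|$ clusters, with root $V$, such that every cluster $U$ satisfies:*

1. *$c(U)\le2K$.*
2. *For every $S\subseteq V$ with $c(S)\le K$, one of $H_U\cap S$ and $H_U-S$ is covered by at most $q$ children of $U$.*

**Proof.** We construct the children of a given $U$ with $c(U)\le2K$. Call $Y\subseteq U$ *admissible* if $c(Y)\le2K$ and $Y$ misses a terminal of $U$.

If $c(S)\le K$, then $c(U\cap S)+c(U-S)\le c(U)+2c(S)\le4K$. So one of the two sides has value at most $2K$. Either that side is admissible, or the other side has no terminals. It therefore suffices to find disjoint admissible sets $W_i$ such that the terminals of every admissible set are covered by at most $q$ of them.

Given a family of disjoint admissible sets $W_i$, we *insert* an admissible set $Y$ as follows. Put

$$g_i=2c(W_i\cap Y,\,W_i-Y)-c(W_i\cap Y),$$

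so that $c(W_i-Y)=c(W_i)+g_i$. If $g_i\le0$, replace $W_i$ by $W_i-Y$. If $g_i>0$, keep $W_i$ and remove $W_i\cap Y$ from $Y$. Such a removal lowers the value of $Y$, since more than half of the boundary of $W_i\cap Y$ goes to $W_i-Y$. Finally, add what remains of $Y$ to the family, and discard sets without terminals.

The family stays disjoint and admissible. It covers the terminals of $Y$ and all those covered before. Suppose $Y$ shared a terminal with $j$ of the sets. Each of those has $c(W_i\cap Y)\ge1$, so the potential $\sum_i c(W_i)$ changes by at most

$$c(Y)+\sum_i\min\{g_i,0\}\le c(Y)+\sum_i g_i\le3c(Y)-j\le6K-j.$$

We next list polynomially many *candidates*. For each order of $H$ from Lemma 2.2, each interval $I\subseteq U$ of that order, and each $r\in H_U-I$, compute a cheapest $Y$ with $I\subseteq Y\subseteq U-\{r\}$. Keep it if it is admissible.

Starting from the empty family, insert any candidate that contains an uncovered terminal or shares terminals with more than $6K$ sets. The first case occurs at most $|H|$ times and raises the potential by at most $6K$. The second lowers it by at least 1. So the process stops after $O(K|H|)$ insertions.

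By Lemma 2.2, an admissible set has at most $8K$ runs in some order. Each run lies in a candidate, and so is covered by at most $6K$ sets of the final family. This gives $48K^2=q$ sets in all.

We take the $W_i$ as the children of $U$ and recurse. A child has fewer terminals than its parent. Thus the sets $H_U$ are distinct, nonempty and laminar, and there are at most $2|H|$ of them. ■

A labeling is *flat at $U$ with $j$ exceptions* if it gives one label $\beta\in X^\circ$ to all terminals of $U$ outside some $j$ or fewer children.

**Lemma 4.2** *Let $s:V\to X^\circ$ have cost at most $M$, and let $U$ be a cluster. There is a map $\phi:X^\circ\to X^\circ$ that increases no distance and moves no point by more than $2\eta$, such that $\phi\circ s$ is flat at $U$ with $q|X_0|$ exceptions.*

**Proof.** For each $\beta\in X_0$, equation (2) gives a radius $\theta\in[\eta,2\eta]$ for which $S_\beta=\{v:d(s(v),\beta)\le\theta\}$ has $c(S_\beta)\le M/\eta\le K$. These sets cover $V$. If every $H_U\cap S_\beta$ is covered by $q$ children, then $q|X_0|$ children cover $H_U$, and the identity map will do.

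Otherwise, by Lemma 4.1, some $H_U-S_\beta$ is covered by $q$ children. In the finite case $2\eta<1/\kappa$, so $s=\beta$ on $S_\beta$, and we again take the identity. In the normed case, let $\phi$ move each coordinate $y_j$ toward $\beta_j$ by $\min\{2\eta,|y_j-\beta_j|\}$. Then $\phi\circ s=\beta$ on $S_\beta$. ■

### 4.2 Clusters with Many Children

A cluster $U$ may have many children, so we cannot store a table for each choice of $k$ of them. Shields identify the combinations that matter.

For a set $J$ of at most $Q$ children, let $V_J$ be their union. Let $N(J)$ be a $(\delta/Q)$-shield for $(H_U-V_J,\ V-V_J)$. Since $c(V_J)\le2KQ$, Lemma 3.5 gives one of constant size.

The *groups grown from* a child $W$ are defined inductively. The set $\{W\}$ is one. If $J$ is one, $|J|<Q$, and a child $W'$ meets $N(J)$, then $J\cup\{W'\}$ is another. Only a constant number of groups are grown from each child, and we compute $N(J)$ only for groups.

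Let $\tau$ be a seeding of terminals of $U$ with labels in $X^\circ$. For $\beta\in X^\circ$, let $\operatorname{val}_U(J,\tau,\beta)$ be the least cost of a labeling that agrees with $\tau$ inside $V_J$ and equals $\beta$ on $H_U-V_J$. Define

$$\operatorname{est}_U(\tau)=e^{2\delta}\min\sum_{i=1}^{j}\operatorname{val}_U(J_i,\tau,\beta).\tag{5}$$

The minimum is over $\beta\in X^\circ$ and sequences $J_1,\dots,J_j$ of disjoint groups, $0\le j\le Q$, such that:

1. each $J_i$ is grown from a child that contains a seed of $\tau$;
2. every seed of $\tau$ outside these groups has label $\beta$;
3. $N(J_i)$ avoids $V_{J_{i'}}$ whenever $i'>i$.

An empty minimum is infinite.

**Lemma 4.3** *We have $\operatorname{val}(\tau)\le\operatorname{est}_U(\tau)$. If $s$ extends $\tau$ and is flat at $U$ with $Q$ exceptions, then $\operatorname{est}_U(\tau)\le e^{4\delta}\operatorname{cost}(s)$.*

**Proof.** Take any choice in (5), and let $s_i$ attain its $i$-th term. We build labelings $t_{j+1},\dots,t_1$, where $t_i$ agrees with $\tau$ inside $J_i,\dots,J_j$ and equals $\beta$ on the other terminals of $U$. Start with the constant labeling $t_{j+1}=\beta$.

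By condition 3, both $t_{i+1}$ and $s_i$ equal $\beta$ on $N(J_i)$. Lemma 3.6 gives a labeling $t_i$ that equals $t_{i+1}$ on $H_U-V_{J_i}$ and $s_i$ on $V_{J_i}$. Its cost is at most $(1+2\delta/Q)(\operatorname{cost}(t_{i+1})+\operatorname{cost}(s_i))$. By condition 2, $t_1$ extends $\tau$. Since $(1+2\delta/Q)^Q\le e^{2\delta}$, the first claim follows.

For the second, let $\mathcal E$ be the set of exceptional children and $\beta$ the common label. Suppose a child in $\mathcal E$ contains a seed of $\tau$. Grow a group $J\subseteq\mathcal E$ from it until $N(J)$ meets no child of $\mathcal E-J$. Then $s=\beta$ on $N(J)$, so we may exchange $s$ with the constant labeling $\beta$.

One of the resulting labelings is feasible for $\operatorname{val}_U(J,\tau,\beta)$. The other equals $\beta$ on $V_J$ and $s$ on $H_U-V_J$. Continue with the latter and with $\mathcal E-J$, until no remaining exceptional child contains a seed.

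The groups found satisfy conditions 1–3. There are at most $Q$ exchanges, so their values sum to at most $e^{2\delta}\operatorname{cost}(s)$. ■

### 4.3 The Query Algorithm

For each cluster $U$, fix a $\delta$-shield $N(U)$ for $(H_U,U)$ of constant size, with $N(V)=\emptyset$. The algorithm moves up the hierarchy. At each cluster it visits, it replaces the seeds inside by seeds on the shield.

To skip long paths, take a centroid decomposition of the cluster tree. Two nested clusters form a *link* if one is an ancestor of the other in the centroid tree. Each cluster has $O(\log|H|)$ centroid ancestors. For clusters $U'\subseteq W$, their lowest common ancestor $C$ in the centroid tree satisfies $U'\subseteq C\subseteq W$. So at most two links lead from $U'$ to $W$.

Let $\pi$ be a query with seed set $A\ne\emptyset$. The *home* of a seed is the smallest cluster containing it. The *key* clusters are $V$, the homes, and the lowest common ancestors of pairs of homes. There are at most $2k$ of them.

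For each key cluster $U'\ne V$, take its nearest proper key ancestor and the child $W$ of that ancestor containing $U'$. The seeds in $W$ are exactly those in $U'$. Add $W$ and the intermediate cluster $C$ to the key clusters. List all these clusters without repetition, descendants first, as $U_1,\dots,U_m=V$. Then $m\le6k$, and each $U_i$ contains a seed.

A *certificate* consists of seedings $\pi_0:A\to X^\circ$ and $\rho_i:N(U_i)\to X^\circ$ for $1\le i\le m$. Figure 1 defines its price. The algorithm returns the least price, up to a discretization described below.

```
Price(π; π_0, ρ_1, ..., ρ_m)
    Let r = max of d(π(x), π_0(x)) over x in A
    For i = 1, ..., m
        Let τ_i be the restriction of π_{i-1} to U_i
        If τ_i and ρ_i disagree on a common seed, return ∞
        If U_i is key,  p_i = est_{U_i}(τ_i ∪ ρ_i) − val(ρ_i)
        Otherwise,      p_i = val(τ_i ∪ ρ_i) − val(ρ_i)
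        Let π_i be π_{i-1} with τ_i replaced by ρ_i
    Return M·r + p_1 + ... + p_m
```

Figure 1: The price of a certificate.

Each $p_i$ is nonnegative, and $\pi_m$ is empty.

**Lemma 4.4** *Every certificate has price at least $e^{-4\delta m}\operatorname{val}(\pi)$.*

**Proof.** Assume the price is finite. Fix $i$, and put $x=\operatorname{val}(\tau_i\cup\rho_i)$, $y=\operatorname{val}(\pi_i)$ and $z=\operatorname{val}(\rho_i)$. Then $z\le\min\{x,y\}$.

Optimal labelings for $\tau_i\cup\rho_i$ and for $\pi_i$ agree on $N(U_i)$. Exchanging them gives one labeling that extends $\pi_{i-1}$ and one that extends $\rho_i$. Hence

$$\operatorname{val}(\pi_{i-1})\le(1+2\delta)(x+y)-z\le(1+4\delta)(x+y-z)\le e^{4\delta}\bigl(p_i+\operatorname{val}(\pi_i)\bigr).$$

The last step uses Lemma 4.3 when $U_i$ is key. It follows that $\operatorname{val}(\pi_0)\le e^{4\delta m}\sum_i p_i$. Finally, $\operatorname{val}(\pi)\le\operatorname{val}(\pi_0)+Mr$ by Lemma 2.1(b). ■

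**Lemma 4.5** *Some certificate has price at most $e^{8\delta m}\operatorname{val}(\pi)+4k\eta M$.*

**Proof.** Take an optimal labeling for $\pi$ with labels in $X^\circ$, and apply Lemma 4.2 once for each key cluster. Composing with a map preserves the flatness already obtained. We get a labeling $s_0$, of cost at most $\operatorname{val}(\pi)$, that is flat at every key cluster with $q|X_0|$ exceptions. Let $\pi_0$ be its restriction to $A$. Then $r\le4k\eta$.

Given $s_{i-1}$ extending $\pi_{i-1}$, let $\rho_i$ be its restriction to $N(U_i)$. Put $z=\operatorname{val}(\rho_i)$, which is at most $\operatorname{cost}(s_{i-1})$. Exchange $s_{i-1}$ with an optimal labeling for $\rho_i$ that has labels in $X^\circ$. This gives a labeling $a$ that equals $s_{i-1}$ on $H_{U_i}$, and a labeling $s_i$ that extends $\rho_i$ and equals $s_{i-1}$ outside $U_i$. Thus $a$ extends $\tau_i\cup\rho_i$, the labeling $s_i$ extends $\pi_i$, and

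$$\operatorname{cost}(a)+\operatorname{cost}(s_i)-z\le(1+4\delta)\operatorname{cost}(s_{i-1}).$$

Suppose $U_i$ is key. Every earlier cluster is disjoint from $U_i$ or lies in a child of $U_i$ that meets $A$. So on $H_{U_i}$, the labeling $a$ differs from $s_0$ in at most $k$ children. It is therefore flat at $U_i$ with $Q$ exceptions, and Lemma 4.3 gives $p_i\le e^{4\delta}\operatorname{cost}(a)-z$. If $U_i$ is not key, this bound is immediate.

Since $\operatorname{cost}(s_i)\ge z$, we obtain

$$p_i+\operatorname{cost}(s_i)\le e^{4\delta}\bigl(\operatorname{cost}(a)+\operatorname{cost}(s_i)-z\bigr)\le e^{8\delta}\operatorname{cost}(s_{i-1}).$$

Hence $\sum_i p_i\le e^{8\delta m}\operatorname{cost}(s_0)$. ■

We can now prove **Theorem 3.3**.

**Proof.** We have $m\le6k$ and $\operatorname{val}(\pi)\le M$. By the last two lemmata and the choice of $\delta$ and $\eta$, the least price is within $2\epsilon/3$ of $\operatorname{val}(\pi)$. It remains to compute it within $\epsilon/3$.

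*The functions needed.* If $U_i$ is not key, then $\tau_i$ is a seeding of $N(U')$ for a cluster $U'$ linked to $U_i$. If $U_i$ is key, each seed of $\tau_i$ lies either in no child or in $N(W)$ for a child $W$. So Figure 1 uses only three kinds of functions:

1. for each cluster $U$, the function $\operatorname{val}$ on seedings of $N(U)$;
2. for each link $U',U$, the function $\operatorname{val}$ on seedings of $N(U')\cup N(U)$;
3. for each group $J$ of a cluster $U$, the function $\operatorname{val}_U(J,\tau,\beta)$, where the seeds of $\tau$ in $V_J$ form a subset of
$$B(J)=(N(U)\cap V_J)\cup\bigcup_{W\in J}N(W).$$

Each is a function of a constant number of labels.

*Discretization.* Fix the groups used in each occurrence of (5), for which there are $O(1)$ choices. The price is then a linear combination of $r$ and $O(1)$ of these functions. Its variables are the labels of $\pi_0$ and the $\rho_i$, together with the labels $\beta$. The only constraints on them are equalities. For finite $X$, we tabulate the functions and try all values.

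For normed $X$, each function has a bounded Lipschitz constant. For the first two kinds this is Lemma 2.1(b). For the third, a seed in $V_J$ is separated from all other constrained nodes by a set of value at most $2K+|B(J)|L$, obtained by intersecting its child with the set from (1). So the proof of that lemma applies. A change of $\beta$ amounts, after a translation, to a change of the labels on $B(J)$.

We may therefore round all variables to a fine enough grid of constant size, which preserves the equalities. For both kinds of label space we store the table entries to a fixed precision. The constants can be chosen so that the least price changes by at most $\epsilon/3$.

*Space and time.* There are $O(|H|)$ clusters and groups. Each needs $O(1)$ words for its shield and its tables. A group also stores its members, the set $B(J)$, and the children met by $N(J)$, and it is listed at the child from which it was grown.

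A link table is indexed by the labels on the two shields, in their stored order, so it holds no node names. Its entries are bounded by Lemma 2.1(b), so it takes $O(1)$ *bits*. Each cluster stores the tables of its links to centroid ancestors in an array indexed by depth. This array has $O(\log|H|)$ bits, which is $O(1)$ words.

We also store the homes of the terminals and ancestor structures for both trees. A query finds $U_1,\dots,U_m$ in constant time and examines a constant number of table entries. The tables have $O(|H|\log|H|)$ entries in total, each obtained from one evaluation of $\operatorname{val}$. The rest of the construction takes polynomial time by Lemmata 3.5 and 4.1. ■

## 5 Applications

Throughout this section $k$ and $\epsilon$ are fixed.

### 5.1 Multiway Cuts and Multicuts

A multiway cut separates all given seeds from one another. A multicut separates prescribed pairs of them.

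**Corollary 5.1** *There is a structure of $O(n)$ words that returns, in $O(1)$ time and with relative error $\epsilon$, the value of a minimum multiway cut or multicut on any $k$ or fewer nodes. It is built in polynomial time plus $O(n\log n)$ exact multiway cut computations, each with at most $k$ terminals in a contraction of $G$.*

**Proof.** Apply Theorem 3.2 with $k$ labels at mutual distance 1. Minimize over the at most $k^k$ seedings that give different labels to the required pairs. To evaluate $\operatorname{val}$ during the construction, contract the seeds of each label to one node. ■

### 5.2 Multicommodity Flows

Let $D(x,y)\ge0$ be demands between pairs of nodes in a set $A$. Their *congestion* $\operatorname{cong}(D)$ is the least $C$ such that they can all be routed at once, fractionally, with capacities $Cw$. It is the reciprocal of the maximum concurrent flow.

**Corollary 5.2** *In deterministic polynomial time we can build a structure of $O(n)$ words that returns $\operatorname{cong}(D)$, in $O(1)$ time and with relative error $\epsilon$, for all demands $D$ among at most $k$ nodes.*

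**Proof.** Assume $D\ne0$. By linear programming duality [23], $\operatorname{cong}(D)$ is the maximum of $\sum D(x,y)\sigma(x,y)\big/\sum w(uv)\sigma(u,v)$ over nonzero semimetrics $\sigma$ on $V$.

Take $X=\mathbb R^k$. Every labeling induces a semimetric. Conversely, the labeling $v\mapsto(\sigma(v,x))_{x\in A}$, padded with zeros, increases no distance and preserves those within $A$. Hence

$$\operatorname{cong}(D)=\max_{\pi}\frac{\langle D,\pi\rangle}{\operatorname{val}(\pi)},\qquad\text{where }\ \langle D,\pi\rangle=\sum_{\{x,y\}}D(x,y)\,d(\pi(x),\pi(y)),$$

and $\pi$ ranges over nonconstant seedings of $A$. We reduce this to a constant number of seedings.

Take a maximizer with $\operatorname{val}(\pi)=1$ and with one chosen seed at the origin. By Lemma 2.1(a), $d(\pi(x),\pi(y))\le1/\lambda(x,y)$. Take a maximum spanning tree on $A$ under the weights $\lambda$, and a small constant $\delta$. For each tree edge $xy$, round the coordinates of $\pi(x)-\pi(y)$ to multiples of $\delta/\lambda(x,y)$. The result belongs to a list of at most $(2/\delta+3)^{k^2}$ seedings that depends only on the connectivities.

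Every pair divided by the tree edge $xy$ has connectivity at most $\lambda(x,y)$. By (1), a set $S$ with $c(S)\le k^2\lambda(x,y)$ separates the two sides of this edge. The demand across $S$ is at most $\operatorname{cong}(D)\,c(S)$. Rounding the edge shifts the labels on one side by at most $\delta/\lambda(x,y)$. This changes $\operatorname{val}(\pi)$ by at most $k^2\delta$, and $\langle D,\pi\rangle$ by at most $k^2\delta\operatorname{cong}(D)$.

So the best ratio on the list lies between $\frac{1-k^3\delta}{1+k^3\delta}\operatorname{cong}(D)$ and $\operatorname{cong}(D)$. Take $\delta=\epsilon/(6k^3)$, and evaluate the nonconstant seedings of the list by Theorem 3.2 with error $\epsilon/3$. ■

### 5.3 Communities with Several Seeds

Let $G_\alpha$ be the expanded graph of [13], in which a sink $t$ is joined to every node with weight $\alpha$. Apply Theorem 3.2 to $G_\alpha$. With two labels, it estimates the cut value of the community of any $k-1$ seeds against $t$. The construction then takes polynomial time, since each evaluation is a minimum cut.

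With a different label for each seed and for $t$, it estimates the cost of the best clustering around competing seeds. The clusters of this optimum keep the expansion guarantee of [13]. If $Y$ lies in the cluster $S$ of a seed and avoids that seed, then moving $Y$ to the sink cannot lower the cost, so $c(Y,S-Y)\ge\alpha|Y|$.

These values are nondecreasing in $\alpha$, and grow by at most a factor $1+\epsilon$ when $\alpha$ does. Hence $O(1+\log(\alpha_2/\alpha_1))$ copies of the structure serve all $\alpha\in[\alpha_1,\alpha_2]$.

## 6 Conclusions

Linear size and constant query time, the two practical virtues of the minimum cut tree, extend from pairs of nodes to any fixed number of seeds once a small fixed error is allowed. They extend even to multiway cuts and multicommodity flows. The shields and the hierarchy are built from cuts and single-commodity flows, and the exchange lemma asks nothing of the labels beyond the triangle inequality.

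The result has clear limits. The structure reports values, not the partitions or flows themselves, and it applies only to undirected graphs. Its constants involve several nested exponentials in $k/\epsilon$, so it is not a practical method. We leave open whether these constants can be made moderate, and whether the structure for flows can be built in almost linear time.

## Appendix

We prove **Theorem 3.1**. Other lower bounds for exact structures appear in [9, 6].

**Proof.** (1) On a path with unit weights, the minimum cut between $\{x,z\}$ and $y$ is 2 if $y$ lies between $x$ and $z$, and 1 otherwise. Relative error below $1/3$ distinguishes these values. The structure therefore determines which of the $n!/2$ paths on $V$ it represents.

(2) Let $G$ be any simple graph with unit weights, and expand it with $\alpha=n$. Adding a node to a set that avoids $t$ strictly increases its cut value. So the minimum cut between $x$ and $t$ is $\deg(x)+n$. The minimum cut between $\{x,y\}$ and $t$ is $\deg(x)+\deg(y)+2n$, less 2 if $xy$ is an edge. Exact answers thus determine $G$, for which there are $2^{\binom n2}$ choices.

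(3) Multiway cut with three terminals is MAX SNP-hard [11], so it has no polynomial-time approximation scheme unless P = NP. More precisely, some constant relative error is NP-hard to achieve for its value. Building the structure and asking one query would achieve that error. ■
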